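# Excitatory networks that replay learned durations with optimal precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models of interval and sequence learning mark time with a ramp driven by positive feedback, and store a duration in the weight that sets when the ramp reaches threshold. We determine how precise this mechanism can be when the ramp is generated by $N$ stochastic binary populations. The populations have arbitrary excitatory connections and time constants, evolve as a continuous-time Markov chain, and start from rest under a sustained cue. Let $\sigma(T)\le T/5$ be any nondecreasing bound on the root-mean-square replay error for durations $T\in[T_-,T_+]$. We prove that the smallest network meeting this bound has size $T_-/\sigma(T_-)+\int dT/\sigma(T)$, up to universal constant factors. In particular, the least possible coefficient of variation is of order $1/N$. Reversible networks, and networks whose populations never switch off, cannot do better than $1/\sqrt N$. The optimal networks use rare spontaneous pulses that circulate on rings and pace the ramp. The constant in our construction is very large, so the result is a scaling law rather than a model of a specific circuit.

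## 1 Introduction

Animals can learn how long an event lasts and later reproduce that duration. Over a wide range, their errors grow roughly in proportion to the duration, a regularity known as Weber's law (Gibbon 1977). A common explanation of timing is that a cue starts a slow accumulation of excitation, and the interval ends when a threshold is crossed (Gavornik et al. 2009; Simen et al. 2011).

Veliz-Cuba et al. (2015) used this idea to model the learning of timed sequences. In their network, long term plasticity converts the duration of each event into a synaptic weight. During replay, the active population drives a ramp, and the weight determines when the next population is recruited. With facilitation as the ramp, inhibition acts only at the transitions, so each event is timed by excitation alone. The authors found that replay errors depend on the ramping process, and suggested that chains of subpopulations or a reservoir of timescales could cover a wide range of durations. This raises a basic question: which error curves can a noisy positive feedback process achieve, and at what cost?

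The familiar answer is a square root law. A chain of $N$ equal exponential stages has a coefficient of variation (CV) of $1/\sqrt N$, and no continuous-time Markov chain with $N$ transient states does better (Aldous and Shepp 1987). This covers homogeneous pools of bistable units, whose state reduces to a count (Okamoto and Fukai 2001). However, a general network of $N$ populations has $2^N$ states, and for it the bound says very little. One might still expect the square root law to hold under excitation, since positive interactions create positive correlations. For instance, monotone unit-birth reaction networks cannot reduce stationary fluctuations below the Poisson level (Anderson 2026).

We show that this expectation is false for timing, and we find the correct law. For excitatory Markov networks of binary populations that start from rest under a sustained cue, the optimal CV is of order $1/N$. More generally, we determine up to constant factors the number of populations needed to meet any nondecreasing error bound of at most 20%. It is the number of durations that can be told apart at that error, which is Fechner's count of just noticeable differences. We also find the corresponding law for reversible networks and for networks that only accumulate activity. In these, the cost is quadratic in the precision.

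## 2 Material and Methods

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

### 2.1 Stochastic population model

We use a standard model of binary populations (Ginzburg and Sompolinsky 1994). The state is $X(t)\in\{0,1\}^N$. Population $i$ is updated at the times of an independent Poisson process of rate $\nu_i$. At an update it is set to 1 with probability

$$
\varphi_i\Big(\sum_j w_{ij}X_j-\theta_i\Big), \tag{1}
$$

and to 0 otherwise. The network is *excitatory* if all $w_{ij}\ge0$ and all $\varphi_i:\mathbb R\to[0,1]$ are nondecreasing. All networks below are excitatory. They start from rest, $X(0)=0$. The cue is a constant input present from time 0, and we absorb it into the thresholds $\theta_i$.

We order states coordinatewise. A set $A$ is *increasing* if $x\in A$ and $y\ge x$ imply $y\in A$. Two copies of the network can be driven by the same update times and the same uniform random variables in Eq. (1). If the copies are ordered at one time, they then remain ordered. This is the usual coupling of attractive spin systems (Liggett 1985).

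We write $q(x,y)$ for the transition rates and $\mu_t$ for the law of $X(t)$. We also set

$$
\mu_t(g)=E\,g(X(t)),\qquad \dot\mu_t(g)=\frac{d}{dt}\mu_t(g),\qquad M(t)=E|X(t)|,
$$

where $|x|=\sum_i x_i$. Thus $0\le M(t)\le N$.

### 2.2 Learning and replay of a duration

The network generates a ramp

$$
p(t)=a_0+\sum_i a_iX_i(t),\qquad a_i\ge0 .
$$

As in Veliz-Cuba et al. (2015), training with an event of duration $T$ sets a single weight to a value $\mathcal W(T)$. The replayed event ends at

$$
\tau_T=\inf\{t:\ \mathcal W(T)\,p(t)\ge\theta\}, \tag{2}
$$

where $\theta>0$. Their plasticity rule gives $\mathcal W(T)=\theta/[p_{max}+(1-p_{max})e^{-T/\tau_f}]$. We allow any positive, strictly decreasing $\mathcal W$. Neither the network nor the weights $a_i$ depend on $T$.

Fix $0<T_-\le T_+<\infty$. An *error curve* is a nondecreasing function $\sigma$ on $[T_-,T_+]$ with $0<\sigma(T)\le T/5$. A network *meets* $\sigma$ if, for some choice of the $a_i$,

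$$
E(\tau_T-T)^2\le\sigma(T)^2\qquad\text{for all }T\in[T_-,T_+].
$$

We measure the difficulty of an error curve by

$$
J_\alpha(\sigma)=\Big(\frac{T_-}{\sigma(T_-)}\Big)^{\alpha}+\int_{T_-}^{T_+}\Big(\frac{T}{\sigma(T)}\Big)^{\alpha}\frac{dT}{T},\qquad \alpha=1,2. \tag{3}
$$

Each $\tau_T$ is the hitting time of an increasing set. Our lower bounds use no other property of Eq. (2).

### 2.3 Precise crossings require the mean activity to grow

Let $A$ be an increasing set with $0\notin A$. Let $\tau$ be its hitting time, and let $f$ be the density of $\tau$ on $(0,\infty)$. This density is continuous because the state space is finite.

**Lemma 1.** *For every nondecreasing function $g$, $\mu_t(g)$ is nondecreasing in $t$. Moreover, for $0<t\le s$ there is a function $g$ with values in $[0,1]$ such that*

$$
f(s)-f(t)\le\dot\mu_t(g)\le M'(t). \tag{4}
$$

*Proof.* Start a second copy $X'$ from rest at time $-\delta$, and couple it to $X$ from time 0 onward. Then $X'(u)\ge X(u)$ for $u\ge0$, and $X'(u)$ has law $\mu_{u+\delta}$. This proves the first statement.

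Let $B_u$ be the event that $X'$ has visited $A$ by time $u$ and $X$ has not. A visit by $X$ is also a visit by $X'$, so $P(B_u)=P(u<\tau\le u+\delta)$. On $B_s\setminus B_t$, the copy $X'$ visits $A$ during $[t,s]$ and $X$ does not.

Let $g(x)$ be the probability of visiting $A$ within time $s-t$ when starting from $x$. The last event has probability $\mu_{t+\delta}(g)-\mu_t(g)$. Hence

$$
P(B_s)-P(B_t)\le\mu_{t+\delta}(g)-\mu_t(g).
$$

Dividing by $\delta$ and letting $\delta\to0$ gives the first inequality in Eq. (4).

Activating one population raises $|x|$ by 1 and $g(x)$ by at most 1. Thus $|x|-g(x)$ is nondecreasing, and the second inequality follows from the first statement. ∎

**Lemma 2.** *Suppose $E(\tau-T)^2\le\sigma^2$ with $0<\sigma\le T/5$. Then*

$$
M(T)-M(T/5)\ge\frac{T}{40\sigma}. \tag{5}
$$

*Also, $\dot\mu_t(g)\ge1/(32\sigma)$ for some $t\ge T/5$ and some $g$ with values in $[0,1]$.*

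*Proof.* Chebyshev's inequality gives $P(|\tau-T|\le2\sigma)\ge3/4$. Therefore $f(s)\ge3/(16\sigma)$ for some $s\ge T-2\sigma$. The interval $[T/5,T-2\sigma]$ has length between $2T/5$ and $4T/5$, and the integral of $f$ over it is at most $1/4\le T/(20\sigma)$. Thus

$$
\int_{T/5}^{T-2\sigma}\big(f(s)-f(t)\big)\,dt\ \ge\ \frac{3T}{40\sigma}-\frac{T}{20\sigma}=\frac{T}{40\sigma}.
$$

In particular, the integrand is at least $1/(32\sigma)$ somewhere. Both claims now follow from Lemma 1. ∎

### 2.4 Networks with one-way currents

An *edge* is a pair $e=(x,y)$ in which $y$ is obtained from $x$ by activating one population. Put $\nabla g(e)=g(y)-g(x)$. The net probability current through $e$ is

$$
j_t(e)=\mu_t(x)q(x,y)-\mu_t(y)q(y,x).
$$

Then $\dot\mu_t(g)=\sum_e j_t(e)\nabla g(e)$ and $M'(t)=\sum_e j_t(e)$.

We call a network *one-way* if $j_t(e)\ge0$ for all $t$ and $e$. Two large families have this property.

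*Accumulating networks* are those in which, starting from rest, no population ever switches off. They are clearly one-way. They include every network in which all $\varphi_i$ are Heaviside functions. Indeed, inputs cannot decrease before the first inactivation, so a first inactivation cannot occur.

*Reversible networks* satisfy detailed balance for a strictly positive distribution $\pi$. Examples are networks with symmetric weights, no self-connections and a common logistic response function, and homogeneous all-to-all networks with $0<\varphi<1$. Reversibility gives

$$
\frac{\mu_t(x)}{\pi(x)}=\frac{P_x(X(t)=0)}{\pi(0)},
$$

which is nonincreasing in $x$ by the coupling (compare Peres and Winkler 2013). Hence

$$
j_t(e)=\pi(x)q(x,y)\Big[\frac{\mu_t(x)}{\pi(x)}-\frac{\mu_t(y)}{\pi(y)}\Big]\ge0 .
$$

**Lemma 3.** *In a one-way network, if $g$ takes values in $[0,1]$ and $0\le t_1<t_2\le t$, then*

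$$
M(t_2)-M(t_1)\ge4(t_2-t_1)^2\,\dot\mu_t(g)^2 .
$$

*Proof.* For $u\le t$ put $g_u(x)=E_x\,g(X(t-u))$. The generator commutes with the semigroup, so

$$
\dot\mu_t(g)=\sum_e j_u(e)\nabla g_u(e).
$$

Integrating over $u\in[t_1,t_2]$ and applying the Cauchy–Schwarz inequality gives

$$
(t_2-t_1)^2\dot\mu_t(g)^2\le\big(M(t_2)-M(t_1)\big)\int_{t_1}^{t_2}\sum_e j_u(e)\big(\nabla g_u(e)\big)^2du .
$$

Since $j_u(e)\le\mu_u(x)q(x,y)$, the last integral is at most the expected quadratic variation of the martingale $g_u(X(u))$ on $[0,t]$. This equals $\operatorname{Var}g(X(t))\le1/4$. ∎

For a single duration, the two families satisfy a sharp bound.

**Lemma 4.** *In a reversible or accumulating network, the hitting time $\tau$ of an increasing set $A$ with $0<E\tau<\infty$ satisfies $\operatorname{Var}\tau\ge(E\tau)^2/N$.*

*Proof.* Put $h(x)=E_x\tau$, which is at most $h(0)<\infty$. Let $G(x)$ be the expected time spent at $x$ before $\tau$, and set $F(e)=G(x)q(x,y)-G(y)q(y,x)$.

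We have $F\ge0$. This is immediate for an accumulating network. For a reversible one,

$$
\frac{G(x)}{\pi(x)}=\frac1{\pi(0)}\int_0^\infty P_x(X(t)=0,\ \tau>t)\,dt
$$

is nonincreasing in $x$, and we argue as for $j_t$.

Dynkin's formula gives $\sum_eF(e)=E|X(\tau)|\le N$ and $\sum_eF(e)\nabla h(e)=-E\tau$. As in Aldous (2016), the martingale $h(X(t\wedge\tau))+t\wedge\tau$ gives

$$
\operatorname{Var}\tau=\sum_{x,y}G(x)q(x,y)\big(h(y)-h(x)\big)^2\ge\sum_eF(e)\big(\nabla h(e)\big)^2 .
$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 2.5 A ring that paces a chain

We now turn to the construction. All populations have Heaviside response functions, except for the triggers introduced below. A *switch* is a population that never turns off once it is on. In a *chain*, the first population is driven by the cue, and each later population copies its predecessor.

**Lemma 5.** *For all integers $n,\lambda\ge1$ there is a module of at most $C\lambda^{16}n$ populations, driven by one input switch and containing $n$ output switches, with the following property. There is an event of probability at least $1-7/\lambda$, determined by the module's own updates, on which the following holds. If the input turns on at any time $S\in[n/2,2n]$, then output $k$ turns on within distance 1 of $S+k$, for all $k=1,\dots,n$.*

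*Proof.* Set

$$
m=32\lambda^3,\qquad \beta=16\lambda^2m,\qquad \gamma=\frac1{12\lambda^2\beta},\qquad R=\frac{40\lambda^2n}{\gamma^2}.
$$

Then $R$ is an integer multiple of $m$, $R\le C\lambda^{16}n$, and $\gamma\le1/(12m)$. The module has three parts.

- The *trigger* receives no recurrent input. It is set to 1 at rate $\lambda/n$ and to 0 at rate $\beta$. This is Eq. (1) with a constant probability.
- The *ring* has sites $1,\dots,R$, indexed modulo $R$ and updated at rate $R$. Site $r\ge2$ copies site $r-1$. Site 1 is set to 1 exactly when site $R$ or the trigger is active. All weights are 1 and all thresholds are $1/2$.
- The *counter* has populations $1,\dots,mn$, updated at rate $R$. Population $j$ has threshold $3/2$. It receives weight 2 from itself, weight 1 from population $j-1$, and weight 1 from ring site $jR/m$. Population 0 is the input.

Counter population $j$ is a switch. It turns on at its first update at which both its predecessor and its ring site are active. Call this time $S_j$. Output $k$ is population $km$.

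*Step 1: activity on the ring.* Let $s_1<s_2<\cdots$ be the times at which the trigger is set to 1, and let $e_i$ be the first time after $s_i$ at which it is set to 0. Put $\Gamma_s(0)=s$, and let $\Gamma_s(k)$ be the first update of site $k$ after $\Gamma_s(k-1)$. Define

$$
I_i(k)=\big[\Gamma_{s_i}(k),\,\Gamma_{e_i}(k)\big).
$$

The trigger is active exactly on $\bigcup_iI_i(0)$. We claim that site $r$ is active exactly on the union of the $I_i(k)$ with $k\ge1$ and $k\equiv r \pmod R$.

This is clear before the first update of site $r$. Otherwise let $u$ be its last update up to time $t$. For $k\equiv r$, we have $\Gamma_s(k)\le t$ if and only if $\Gamma_s(k-1)<u$. Updates almost surely do not coincide, so $t\in I_i(k)$ if and only if $u\in I_i(k-1)$. The claim follows by induction over the updates in chronological order.

*Step 2: the good event.* We require the following five conditions. In (b)–(d), only times $s_i,s_{i'}\le4n$ are considered.

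| | Condition | Bound on the failure probability |
|---|---|---|
| (a) | $s_1\le n/2$ | $e^{-\lambda/2}\le2/\lambda$ |
| (b) | $\operatorname{dist}(s_i-s_{i'},\mathbb Z)\ge2/m$ for $i\ne i'$ | $8\lambda^2\cdot4/m=1/\lambda$ |
| (c) | $3\gamma\le e_i-s_i\le1/(4m)$ | $4\lambda(3\beta\gamma+4m/\beta)=2/\lambda$ |
| (d) | $\lvert\Gamma_s(k)-s-k/R\rvert\le\gamma$ for $s\in\{s_i,e_i\}$ and $k\le5nR$ | $8\lambda\cdot5n/(R\gamma^2)=1/\lambda$ |
| (e) | each counter population is updated in every subinterval of $[0,4n]$ of length $\gamma$ | $mn(8n/\gamma)e^{-R\gamma/2}\le1/\lambda$ |

To obtain the bounds, note that the number of $s_i\le4n$ is Poisson with mean $4\lambda$. Given their number, the unordered times are independent and uniform modulo 1, which gives (b). Each $e_i-s_i$ is exponential with rate $\beta$, which gives (c). Conditional on the trigger, the increments of each $\Gamma_s$ are independent exponentials of rate $R$, so (d) follows from Kolmogorov's maximal inequality. For (e), divide $[0,4n]$ into intervals of length $\gamma/2$ and use $e^{-y}\le2/y^2$. The total failure probability is at most $7/\lambda$.

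*Step 3: the counter follows one pulse.* Assume (a)–(e). For $l\ge1$, write $I_{i,l}=I_i(lR/m)$ and $t_{i,l}=s_i+l/m$. By Step 1, the ring site that drives counter population $j$ is active exactly on the intervals $I_{i,l}$ with $l\equiv j\pmod m$. For $s_i\le4n$ and $l\le5nm$, conditions (c) and (d) give

$$
[t_{i,l}+\gamma,\ t_{i,l}+2\gamma)\ \subset\ I_{i,l}\ \subset\ \Big[t_{i,l}-\frac1{3m},\ t_{i,l}+\frac1{3m}\Big]. \tag{6}
$$

No other $I_{i,l}$ meets $[0,4n]$.

Since $s_1\le S$, some $t_{1,l}$ with $l\equiv1\pmod m$ lies in $[S,S+1]$. By (e) and Eq. (6), $S\le S_1\le S+1+2\gamma$. Now fix $i$ and $l\equiv1\pmod m$ such that $S_1\in I_{i,l}$. Then

$$
S-\frac1{3m}\le t_{i,l}\le S+1+\frac1{2m}. \tag{7}
$$

We show by induction that $S_j\in I_{i,l+j-1}$ for $j\le mn$. By Eqs. (6) and (7), all these intervals lie in $[0,3n+1]\subset[0,4n]$.

Suppose the statement holds for some $j<mn$. The interval $I_{i,l+j}$ begins after $S_j$ and contains an update of population $j+1$. Thus $S_{j+1}$ lies between $S_j$ and the end of this interval, and

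$$
|S_{j+1}-t_{i,l+j}|\le\frac4{3m}.
$$

On the other hand, $S_{j+1}\in I_{i',l'}$ for some $i'$ and some $l'\equiv l+j\pmod m$. Hence $|t_{i',l'}-t_{i,l+j}|\le5/(3m)<2/m$. This difference equals $s_{i'}-s_i$ plus an integer. Condition (b) forces $i'=i$, and then $l'=l+j$. This completes the induction.

It follows that $S_{km}$ is within $1/(3m)$ of $t_{i,l}+k-1/m$. Eq. (7) now gives $|S_{km}-S-k|\le1$. ∎

### 2.6 Starting from rest

The module in Lemma 5 cannot time the beginning of an interval, because it must wait for a pulse to appear. We cover the waiting period with smaller modules.

A *clock with $K$ ticks* is a network with $K$ designated switches, which turn on at times $Y_1,\dots,Y_K\in(0,\infty]$. Its *error* is $D=\max_k|Y_k-k|$. Dividing all update rates by $\delta$ changes the unit of time to $\delta$.

**Lemma 6.** *For every $K=2^L$ with $L\ge1$, there is a clock with $K$ ticks and at most $CK$ populations such that $P(D>1/2)\le1/64$.*

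*Proof.* Begin with a chain of 2048 populations updated at rate 2048. By Chebyshev's inequality, its last population turns on within $1/4$ of time 1, except with probability at most $1/128$.

For $j=L,L-1,\dots,1$, take the module of Lemma 5 with unit of time $\varepsilon_j=1/(8j^2)$ and parameters

$$
n_j=2^{L-j}/\varepsilon_j,\qquad\lambda_j=1792j^2 .
$$

All triggers and rings run from time 0. The input of module $L$ is the end of the chain. For $j<L$, the input of module $j$ is the last output of module $j+1$.

The chain is accurate and all the good events occur, except with probability at most $1/128+\sum_j7/\lambda_j\le1/64$. In that case, the $k$th output of module $j$ is within

$$
\frac14+\sum_{i=j}^{L}\varepsilon_i<\frac12
$$

of $2^{L-j}+k\varepsilon_j$. This follows by descending induction on $j$, since the input of module $j$ arrives within $1/2$ of $2^{L-j}$, and hence in the range required by Lemma 5.

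The end of the chain serves as tick 1. Every integer in $(2^{L-j},2^{L-j+1}]$ is the target of an output of module $j$, and these outputs serve as the other ticks. The number of populations is at most $2048+C\sum_jj^{34}2^{L-j}\le CK$. ∎

### 2.7 Suppressing rare large errors

The clock of Lemma 6 may fail completely with a fixed probability, so it does not yet control the mean square error. We confine each tick between two ticks of a coarser and more reliable clock.

A *gate* is a population that receives unit weights from several switches and has threshold $r-1/2$. It is itself a switch, and it turns on at the $r$th smallest of its input times plus an exponential delay. An input that is on from time 0 can be absorbed into the threshold. Order statistics are 1-Lipschitz in the maximum norm. In an acyclic circuit of $n$ gates updated at rate $\nu$, the delays therefore shift every time by at most their sum, whose $L^3$ norm is at most $2n/\nu$. We compute without delays and choose $\nu$ afterwards.

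**Lemma 7.** *For every $K=2^L$ with $L\ge1$, there is a clock with $K$ ticks and at most $CK$ populations such that $E\,D^3\le C$.*

*Proof.* We build levels $\ell=L,\dots,0$. Level $\ell$ has times $Y^\ell_k$ with targets $k2^\ell$, for $0\le k\le2^{L-\ell}+1$, where $Y_0^\ell=0$. Put $D_\ell=\max_k|Y_k^\ell-k2^\ell|$.

Level $L$ is a chain of $2K$ populations updated at rate 1. Its ticks are populations $K$ and $2K$. The sixth central moment of the gamma distribution gives $E\,D_L^6\le CK^3$.

For $\ell<L$, take $2\ell+1$ independent clocks from Lemma 6, each with $2^{L-\ell+1}$ ticks and unit of time $2^\ell$. Let $Z_k^\ell$ be the median of their $k$th ticks. Call the level *good* if a majority of these clocks have error at most $2^{\ell-1}$, and *bad* otherwise. On a good level, $|Z_k^\ell-k2^\ell|\le2^{\ell-1}$ for all $k$. Also,

$$
P(\text{level }\ell\text{ is bad})\le2^{2\ell+1}64^{-(\ell+1)}\le16^{-\ell}.
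$$

For $k\ge1$, define

$$
Y_k^\ell=\operatorname{median}\Big(Y^{\ell+1}_{\lfloor(k-1)/2\rfloor},\ Z_k^\ell,\ Y^{\ell+1}_{\lceil(k+1)/2\rceil}\Big).
$$

Both outer indices exist on level $\ell+1$. Their targets lie on opposite sides of $k2^\ell$, each at distance $2^\ell$ or $2^{\ell+1}$. This has two consequences.

1. The median lies between the two outer arguments, so $D_\ell\le D_{\ell+1}+2^{\ell+1}$. Summing gives $D_0\le D_\ell+2^{\ell+1}$ for every $\ell$.
2. If $D_{\ell+1}\le2^\ell$, the outer arguments enclose $k2^\ell$. The median is then at least as close to $k2^\ell$ as $Z_k^\ell$ is. If level $\ell$ is also good, $D_\ell\le2^{\ell-1}$.

Suppose first that $D_L\le K/2$. If no level is bad, then $D_0\le1/2$. If $\ell$ is the highest bad level, then $D_{\ell+1}\le2^\ell$, and so $D_0\le5\cdot2^\ell$. If instead $D_L>K/2$, then $D_0\le D_L+2K\le5D_L$. Therefore

$$
E\,D_0^3\le\frac18+125\sum_{\ell\ge0}8^\ell16^{-\ell}+125\,\frac{E\,D_L^6}{(K/2)^3}\le C .
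$$

All medians are computed by gates. The number of populations is at most $2K+C\sum_\ell(2\ell+1)2^{L-\ell}\le CK$. Updating the gates at rate $K$ adds at most $C$ to the $L^3$ norm of the error. The required ticks are $Y_1^0,\dots,Y_K^0$. ∎

## 3 Results

### 3.1 The error curve determines the size of the network

The quantity $J_1(\sigma)$ counts the steps of width $\sigma(T)$ needed to go from 0 to $T_+$, using the width $\sigma(T_-)$ below $T_-$. Our main result is that an excitatory network needs a constant number of populations per step, and that a constant number suffices.

**Theorem 1.** *Let $\sigma$ be an error curve, and let $\mathcal W$ be positive and strictly decreasing. The least size $N(\sigma)$ of an excitatory network that starts from rest and meets $\sigma$ satisfies*

$$
\frac{J_1(\sigma)}{105}\le N(\sigma)\le C\,J_1(\sigma).
$$

*The constant $C$ does not depend on $\sigma$, $T_\pm$, $\theta$ or $\mathcal W$.*

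*Proof of the lower bound.* Eq. (5) holds at every $T\in[T_-,T_+]$ with the same function $M$. At $T=T_-$ it gives $T_-/\sigma(T_-)\le40N$. Integrating it against $dT/T$ gives

$$
\int_{T_-}^{T_+}\frac{dT}{40\,\sigma(T)}\le\int_{T_+/5}^{T_+}M(T)\frac{dT}T-\int_{T_-/5}^{T_-}M(T)\frac{dT}T\le N\ln5 .
$$

Thus $J_1(\sigma)\le40(1+\ln5)N\le105N$.

*Proof of the upper bound.* Let $B\ge1$ be a universal constant, chosen below. We use one clock for each integer $b\ge0$ with $T_b:=2^bT_-\le T_+$. Let $K_b$ be the least power of two such that

$$
\delta_b:=\frac{2T_b}{K_b}\le\frac{\sigma(T_b)}B .
$$

Then $2\le K_b\le4BT_b/\sigma(T_b)$. Take the clock of Lemma 7 with $K_b$ ticks and unit of time $\delta_b$. Its error $\Delta_b$, measured in real time, satisfies $E\Delta_b^3\le C\delta_b^3$.

From clock $b$, keep the ticks with targets in $(T_b,2T_b]$. List all retained targets as $u_1<u_2<\cdots$, with switching times $Y_1,Y_2,\dots$. Add gates $z_1,z_2,\dots$, where $z_k$ requires tick $k$ and, if $k>1$, also $z_{k-1}$. These gates turn on in order. Apart from delays, $z_k$ turns on at $\max_{l\le k}Y_l$. We choose their rate so that the total delay has $L^3$ norm at most $\sigma(T_-)/B$.

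Give $z_k$ the ramp weight $a_k\ge0$ determined by

$$
a_1+\dots+a_k=\frac{\theta}{\mathcal W(\min(u_k,T_+))},
$$

and set all other ramp weights to zero. By Eq. (2), $\tau_T$ is the switching time of $z_k$ for the first $k$ with $u_k\ge T$.

Suppose this tick comes from clock $b$. Then $T\ge T_b$ and $0\le u_k-T\le\delta_b$. The targets from clocks $b'\le b-2$ precede $u_k$ by at least $T_b/2$. Apart from delays, and with $\Delta_{-1}=0$, we therefore have

$$
|\tau_T-T|\le\delta_b+\Delta_b+\Delta_{b-1}+\sum_{b'\le b-2}\big(\Delta_{b'}-T_b/2\big)_+ .
$$

For $b'\le b$ we have $\delta_{b'}\le\sigma(T)/B$ and $\delta_{b'}\le T_{b'}$. Hence

$$
E\big(\Delta_{b'}-T_b/2\big)_+^2\le\frac{2E\Delta_{b'}^3}{T_b}\le C\,2^{b'-b}\,\frac{\sigma(T)^2}{B^2}.
$$

Summing $L^2$ norms, including that of the delays, gives $\|\tau_T-T\|_2\le C\sigma(T)/B$. The network meets $\sigma$ once $B$ is large enough.

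It remains to count populations. For $b\ge1$ and $T\in[T_{b-1},T_b]$, we have $T_b/\sigma(T_b)\le2T/\sigma(T)$. Therefore

$$
\sum_bK_b^\alpha\le C\,J_\alpha(\sigma),\qquad\alpha=1,2. \tag{8}
$$

The network has at most $C\sum_bK_b\le CJ_1(\sigma)$ populations. ∎

### 3.2 One-way networks pay a quadratic cost

**Theorem 2.** *Under the assumptions of Theorem 1, the least size $N_{\rm ow}(\sigma)$ of a one-way excitatory network that meets $\sigma$ satisfies*

$$
c\,J_2(\sigma)\le N_{\rm ow}(\sigma)\le C\,J_2(\sigma).
$$

*The upper bound is attained by an accumulating network.*

*Proof.* Take $t$ and $g$ from Lemma 2, and apply Lemma 3 with $t_1=T/10$ and $t_2=T/5$. This gives

$$
M(T/5)-M(T/10)\ge\Big(\frac{T}{160\,\sigma(T)}\Big)^2 .
$$

Integrating as before yields $J_2(\sigma)\le160^2(1+\ln2)N$.

For the upper bound, take a chain of $K^2$ populations updated at rate $K$, and use every $K$th population as a tick. Then $Y_k-k$ is a martingale with $E(Y_K-K)^4\le9$. Doob's inequality gives $E\,D^4\le C$, and hence $E\,D^3\le C$. Use these clocks in the proof of Theorem 1. The resulting network is accumulating, and by Eq. (8) its size is at most $C\sum_bK_b^2\le CJ_2(\sigma)$. ∎

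For Weber's law, $\sigma(T)=\kappa T$ with $\kappa\le1/5$, the two theorems give

$$
N(\sigma)\asymp\frac{1+\ln(T_+/T_-)}{\kappa},\qquad N_{\rm ow}(\sigma)\asymp\frac{1+\ln(T_+/T_-)}{\kappa^2},
$$

where $\asymp$ denotes equality up to universal factors. The range of durations has a logarithmic cost in both classes. The classes differ in the cost of precision.

### 3.3 Spontaneous activity overcomes the square root law

**Corollary 3.** *Let $\mathrm{CV}_N$ be the infimum of $\sqrt{\operatorname{Var}\tau}/E\tau$ over excitatory networks of $N$ populations started from rest, and over hitting times of increasing sets with $0<E\tau<\infty$. Then*

$$
\frac1{\sqrt{12}\,(N+1)}\le\mathrm{CV}_N\le\frac CN .
$$

*Over networks that are reversible or accumulating, the minimum is exactly $1/\sqrt N$.*

*Proof.* For large $N$, apply Theorem 1 with $T_-=T_+=T$ and $\sigma=CT/N$, adding idle populations if necessary. Since $E\tau\ge4T/5$, this gives the upper bound. A chain covers the remaining values of $N$.

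For the lower bound, put $T=E\tau$ and $f^*(t)=\sup_{s\ge t}f(s)$. Lemma 1 gives $f^*\le M'+f$, so $\int_0^\infty f^*\le N+1$. Since $f^*$ is nonincreasing, for $0<u<T$ we have

$$
P(|\tau-T|\le u)\le\frac{2u}{T+u}\int_0^{T+u}f^*\le\frac u{u_0},\qquad u_0:=\frac T{2(N+1)} .
$$

Hence $\operatorname{Var}\tau\ge\int_0^{u_0}2u(1-u/u_0)\,du=u_0^2/3$, as required.

The last statement follows from Lemma 4, with equality for a chain with equal rates. ∎

The gain comes from reusing populations. A pulse that makes order $N$ laps of a ring with order $N$ sites takes order $N^2$ independent steps, so its travel time has a relative error of order $1/N$. The difficulty is that a sustained cue cannot launch a pulse at a fixed phase: by Lemma 1, the mean activity of every population is nondecreasing. The construction instead uses pulses that arise at random. The counter locks onto one of them, and the unknown phase costs at most one lap per module.

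The triggers are essential. If all response functions were Heaviside functions, the network would be accumulating, and its CV would be at least $1/\sqrt N$.

## 4 Extensions

### 4.1 Sigmoidal response functions

The upper bound in Theorem 1 also holds when every population has a logistic response function with finite gain.

To see this, build the network for the error curve $\sigma/2$. Each trigger can already be written as a logistic population with no recurrent input. All other recurrent weights are integers, and all other thresholds are half-integers. If we replace the Heaviside functions by logistic functions, the transition rates therefore converge to the original ones as the gain increases.

Only finitely many target sets arise in Eq. (2). In the original network, each is reached almost surely from rest, and hence from every state by the coupling. The generator restricted to the complement of such a set is then invertible, so the first two moments of the hitting time are continuous in the rates. Since $\sigma\ge\sigma(T_-)>0$, the network meets $\sigma$ for all sufficiently large gains.

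The same argument allows small changes in the recurrent weights, thresholds and update rates. The required gain and the tolerance depend on the network.

### 4.2 Activity before the cue

The lower bound in Theorem 1 remains valid if the network is in a stationary state of spontaneous activity before the cue, and the cue lowers some thresholds.

In the proof of Lemma 1, let both copies follow the same stationary trajectory until time $-\delta$. Give the cue to $X'$ at time $-\delta$ and to $X$ at time 0, and count visits to $A$ from the respective cues. Again $X'\ge X$, and $X'$ is a time-shifted copy of $X$ in law. These are the only facts that were used. The lower bound also holds if Eq. (1) is replaced by arbitrary nondecreasing functions of the state.

### 4.3 Learning in one trial without matched parameters

In Theorem 1 the ramp weights are matched to $\mathcal W$, much as Veliz-Cuba et al. (2015) match plasticity to facilitation. This matching can be avoided with a rule of the type used by Simen et al. (2011) and Rivest and Bengio (2011).

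Use the network of Theorem 1, and at the end of one training event set the weight to $\theta/p(T)$. An independent replay, with ramp $\tilde p$, then ends at

$$
\widetilde T=\inf\{t:\ \tilde p(t)\ge p(T)\}.
$$

We use this formula also when $p(T)=0$. The gates $z_k$ turn on in order, so $\widetilde T$ does not depend on the values of the positive ramp weights. For $u>0$ with $T\pm u/2\in[T_-,T_+]$,

$$
P\big(|\widetilde T-T|>u\big)\le\frac{8\,\sigma(T+u/2)^2}{u^2}. \tag{9}
$$

Indeed, $\widetilde T\le T+u$ unless $\tau_{T+u/2}\le T$ during training or $\tau_{T+u/2}>T+u$ during replay. These are the two tails of one distribution, so their probabilities sum to at most $4\sigma(T+u/2)^2/u^2$. Similarly, because $p$ is nondecreasing in time, $\widetilde T\ge T-u$ unless $\tau_{T-u/2}>T$ during training or $\tau_{T-u/2}<T-u$ during replay. Adding the two bounds gives Eq. (9).

## 5 Discussion

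We have determined, up to constant factors, how many stochastic binary populations a positive feedback timer needs in order to meet a given error curve when it starts from rest under a sustained cue.

### 5.1 Experimental predictions

Veliz-Cuba et al. (2015) proposed that replay errors carry information about the timing mechanism. In our model, a measured error curve constrains size and architecture jointly. A CV of 5%, for example, requires at least 400 populations in a reversible or accumulating network. A circuit of $N$ populations with a CV below $1/\sqrt N$ can be neither, but such precision is not by itself evidence of inhibition. A CV below $1/(\sqrt{12}(N+1))$ rules out every network in our class.

The mechanism that attains the optimal order is hidden by trial averaging. By Lemma 1, the averaged activity of each population increases monotonically after the cue. Single trials, in contrast, contain circulating pulses with variable phase, and the ramp advances in step with them.

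### 5.2 Comparison to previous work

The closest mathematical result is that of Aldous and Shepp (1987), which counts states. Lemma 4 extends it from states to populations for reversible excitatory networks, and Corollary 3 shows that this extension fails without reversibility. Monotonicity cannot simply be dropped from our lower bounds. With arbitrary update rules, $N$ populations can step through all their states along a Gray code, and the time to reach the last state has a CV of $(2^N-1)^{-1/2}$.

Hitron and Parter (2019) showed that order $\log t$ threshold gates are necessary and sufficient to count $t$ rounds deterministically. Their networks use inhibition and are supplied with a discrete time base. Aldous (2016) proved upper bounds on the variance of hitting times for increasing set-valued processes. The obstruction of Anderson (2026) concerns stationary copy numbers in a different model, and does not conflict with our results on transient timing. Hass et al. (2008) obtained an error curve by optimizing within a family of synfire chains, whereas we optimize over all excitatory architectures in our model.

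Several parts of our construction are familiar. The ring and counter form a pacemaker and accumulator (Treisman 1963), and Lober et al. (2026) pace a chain of assemblies with an external oscillation. Long transient oscillations in excitatory rings were studied by Pakdaman et al. (1997). Majority voting among unreliable components goes back to von Neumann (1956), and our passage from coarse to fine clocks resembles the method of Lepskii (1991). Logarithmically spaced timescales appear in Shankar and Howard (2013). The new step is to show that excitation alone can start a pacemaker from rest and read it at an unknown phase, with only a constant loss relative to a lower bound valid for all architectures.

### 5.3 Limitations

We made no attempt to optimize the constant in Theorem 1, and its value in our proof is enormous. We have not shown that rings outperform chains at biologically realistic sizes. The optimal network is also designed rather than self-organized, since only the readout weight is learned.

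The construction uses fast populations. For a single duration $T$, its largest update rates are of order $N^2/T$. Fast populations do not help one-way networks, because all our lower bounds allow arbitrary rates. The optimal precision under a fixed bound on the rates remains open.

Finally, our theorems do not cover analog variables, inhibition during the timed interval, or a cue that is withdrawn without being sustained by the network.

### 5.4 Conclusions

For stochastic binary networks driven from rest by a sustained cue, the square root law holds when probability currents are one-way, but it is not a limit of positive feedback itself. The true limit is a constant number of populations per distinguishable duration, and spontaneous activity on asymmetric excitatory loops is enough to reach it.
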